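# Lower Bounds for Entropy-Regularized Label Shift Estimation via a Fano-Type Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurate maximum likelihood label shift estimation can be when the predictor is trained with an entropy regularizer, as in the VRLS method of Wu et al. (2025). Our main result holds for every training distribution and every predictor with finite cross-entropy. If the estimator recovers all test marginals over $m$ classes to within $\varepsilon$ in total variation, then the predictor's mean entropy exceeds its cross-entropy by at most $O(\varepsilon\log^2(e/\varepsilon)\log m)$. Over general predictors, this bound is sharp up to a constant when $\varepsilon$ is small and $m$ exceeds a fixed power of $\log(1/\varepsilon)$.

At its reported regularization strength, VRLS maximizes exactly this excess. For every positive strength, and every bounded softmax model whose logits can be scaled down, a non-uniform population minimizer of VRLS has a worst-case error floor that no amount of test data removes. For unrestricted models we find the floor exactly on balanced separable data, where it is about $0.52$ for ten classes at the reported strength. For two balanced classes, no informative distribution has a lower floor than separable data.

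## 1 Introduction

Under *label shift*, the class proportions change between training and deployment while the class-conditional distributions stay fixed. Importance weighting corrects for this once the test proportions are known. A standard way to estimate them is Maximum Likelihood Label Shift estimation (MLLS), which plugs a probabilistic predictor into a mixture likelihood on unlabeled test data (Saerens et al., 2002; Garg et al., 2020).

Neural predictors tend to be overconfident, and this harms MLLS. Wu et al. (2025) therefore proposed Versatile Robust Label Shift (VRLS). Each node trains a predictor with cross-entropy minus $\zeta$ times the Shannon entropy of its output, with $\zeta=1$ in all experiments. The node then runs MLLS, and the estimates are aggregated for importance-weighted empirical risk minimization (IW-ERM).

Their Theorem 5.1 controls the distance to the *limit* of the VRLS estimator. Their consistency result, Proposition 4.1, concerns the *true* ratios. This leaves open how close that limit can be to the truth.

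Existing theory does not answer this question. Garg et al. (2020) bound the error of MLLS from above by the calibration error, and exhibit inconsistent predictors in particular examples. These results leave room for a suitable architecture, or a value of $\zeta$ that offsets misspecification, to make VRLS accurate for all shifts. We rule this out at the population level, and the certificate is the VRLS objective itself. Our contributions are as follows.

- We bound the worst-case error of MLLS from below by the *entropy gap*, which is mean predictive entropy minus cross-entropy (Theorem 3.1). The bound needs no calibration, identifiability or boundedness assumption, and holds for every test sample size.
- We show that the bound is sharp for small $\varepsilon$, both with few classes and with at least polylogarithmically many (Theorem 3.2). In the second regime, an extra factor $\log^2(1/\varepsilon)$ is necessary.
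- We derive error floors for population VRLS in models with bounded, shrinkable logits. For fixed $m$, the floors survive averaging over any number of nodes (Section 4). For unrestricted models we give exact values in two balanced settings (Section 5).

## 2 Density ratio estimation and the entropy gap

**Setting.** Let $m\ge2$, let $\Delta_m$ be the probability simplex, and let $\Delta_m^\circ$ be its interior. The training pair $(x,y)$ has label marginal $p\in\Delta_m^\circ$, and $\mathbb E$ refers to the training law unless stated otherwise. A test marginal $q\in\Delta_m^\circ$ has ratios $r_i=q_i/p_i$. The test law has density $r_y$ with respect to the training law.

A *predictor* is a measurable map $x\mapsto f(x)\in\Delta_m$ with $\mathbb E[-\log f_y]<\infty$. We write $Y_i=\mathbf 1\{y=i\}$, and $v(A)=\sum_{i\in A}v_i$ for a vector $v$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

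**Density ratio estimation.** Let $\mu_n$ be the empirical measure of $n$ independent test inputs, and let $\mu_\infty$ be their law. MLLS returns
$$
\hat q_n\in\arg\max_{\pi\in\Delta_m}\int\log\Big(\sum_i \frac{f_i(x)\pi_i}{p_i}\Big)\,d\mu_n(x). \tag{1}
$$
This is the estimator of Wu et al., with the usual normalization $p^\top\hat r=1$ for $\hat r=\hat q_n/p$. Ties are broken by any measurable rule. Its worst-case error is
$$
\operatorname{err}_n(f)=\sup_{q\in\Delta_m^\circ}\mathbb E_{\rm test}\operatorname{TV}(\hat q_n,q),\qquad n\in\{1,2,\dots,\infty\}.
$$
Since $\|\hat r-r\|_2\ge2\operatorname{TV}(\hat q_n,q)$, our lower bounds also apply to the Euclidean error of the ratios.

**Entropy regularization.** With $H(f)=-\sum_if_i\log f_i$, VRLS trains the predictor by minimizing
$$
\mathbb E[-\log f_y]-\zeta\,\mathbb E H(f). \tag{2}
$$
We define the entropy gap by
$$
G(f)=\mathbb EH(f)-\mathbb E[-\log f_y]=\sum_i\mathbb E\big[(Y_i-f_i)\log f_i\big]\le\log m .
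$$
The gap vanishes for calibrated predictors, and it can be estimated from held-out training data. At $\zeta=1$, the objective (2) equals $-G(f)$.

## 3 A Fano-Type Inequality: Bounds on the Entropy Gap

Throughout, $\Lambda=\log(e/\varepsilon)$. We set $\phi(t)=t/\log^2(e/t)$ for $t\in(0,1]$ and $\phi(0)=0$. The function $\phi$ is increasing.

**Theorem 3.1 (Fano-Type Inequality).** *Let $\varepsilon\in(0,1]$, and suppose $\operatorname{err}_n(f)\le\varepsilon$ for some $n\le\infty$. Then*
$$
G(f)\le C\varepsilon\Big(\Lambda+\min\{m,\Lambda^2\}\log(m\Lambda)\Big), \tag{3}
$$
*and the right side is $O(\varepsilon\Lambda^2\log m)$. Consequently, every predictor with $G(f)\ge0$ satisfies*
$$
\operatorname{err}_n(f)\ge c\,\phi\big(G(f)/\log m\big)\qquad\text{for all }n\le\infty. \tag{4}
$$
*If $B=\mathbb E[1/f_y]$ is finite, then (3) also holds for $|G(f)|$ after adding $2\varepsilon\log B$ to its right side.*

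*Proof.* See Appendix B. We write $G$ as an integral over shifts that boost a single class. Summing the errors class by class costs a factor $m$. To avoid this cost, we boost a random set of classes and extrapolate its density to zero. ∎

The factor $\Lambda^2$ comes from the extrapolation, but it cannot be removed. Let $\omega(m,\varepsilon)$ be the supremum of $G(f)$ over all training laws and predictors with $\operatorname{err}_\infty(f)\le\varepsilon$.

**Theorem 3.2 (Matching Examples).** *There is an absolute constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$:*

1. *for every $m\ge2$, $\ \omega(m,\varepsilon)\ge\varepsilon\log\frac{(1-\varepsilon)(m-1)}{\varepsilon}$;*
2. *for every $m\ge\Lambda^{C}$, $\ \omega(m,\varepsilon)\ge c\,\varepsilon\Lambda^2\log m$.*

*In both examples the training marginal is uniform and the population likelihood has a unique maximizer.*

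*Proof.* Part 1 follows from Lemma E.1, and part 2 is proved in Appendix C. The main difficulty is to control the error for all test marginals at once. We express it through the first passage time of a compound Poisson process, which reduces the problem to bounding one rational function on $[0,1]$. ∎

Table 1 combines the two theorems.

**Table 1.** The largest entropy gap compatible with worst-case error $\varepsilon\le\varepsilon_0$.

| Number of classes | $\omega(m,\varepsilon)$ |
|---|---|
| $m\le\Lambda/\log\Lambda$ | $\Theta\big(\varepsilon\log(1/\varepsilon)\big)$ |
| $m\ge\Lambda^C$ | $\Theta\big(\varepsilon\log^2(1/\varepsilon)\log m\big)$ |

## 4 Error Floors for VRLS on One and Many Nodes

**Assumption 4.1 (Shrinkable Logits).** The model consists of predictors $f=\operatorname{softmax}(z)$, each with a bounded logit function $z$. Whenever it contains $z$, it also contains $tz$ for all $t\in(0,1)$.

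This holds for continuous networks with a linear last layer, bounded inputs and parameters in a ball. The model may be misspecified. Define the mean varentropy
$$
V(f)=\mathbb E\operatorname{Var}_{i\sim f(x)}\big(\log f_i(x)\big).
$$
For a softmax predictor it is positive unless $f$ is almost surely uniform.

**Theorem 4.1 (Error Floor).** *Under Assumption 4.1, let $\zeta>0$ and let $f$ minimize (2) over the model. For every training law and every $n\le\infty$,*
$$
G(f)\ge\zeta V(f),\qquad \operatorname{err}_n(f)\ge c\,\phi\big(\zeta V(f)/\log m\big).
$$
*Suppose further that $\zeta=1$ and that some classifier has accuracy $\alpha\ge2/\sqrt m$ under the training law. Suppose also that the model contains the predictor that puts mass $\alpha/2$ on this classifier's output and spreads the rest evenly. Then $\operatorname{err}_n(f)\ge c\,\phi(\alpha)$.*

*Proof.* See Appendix D. ∎

By the second statement, the floor at $\zeta=1$ grows with the accuracy that the model can express.

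The assumptions of Wu et al. already make the first statement quantitative. Suppose the logits have range at most $R$, and their Assumption 5.2, $\mathbb E[ff^\top]\succeq\mu I$, holds under the training law. Then
$$
V(f)\ge e^{-R}m(m-1)\mu, \tag{5}
$$
as shown in Appendix D. So the constant $\mu$ that improves their estimation bound also raises our lower bound on the bias.

**Finite training samples.** For a minimizer of the empirical version of (2), the same proof gives $\hat G\ge\zeta\hat V$, where hats denote training averages. Hence
$$
G\ge\zeta\hat V-(\hat G-G).
$$
The floor disappears only if the generalization gap $\hat G-G$ absorbs all of $\zeta\hat V$. The regularizer can therefore offset overfitting, which is compatible with the gains that Wu et al. report. It cannot offset misspecification.

**Multiple nodes.** In Algorithm 2 of Wu et al., node $k$ estimates its test marginal $q_k$ with its own predictor $f_k$. The population IW-ERM objective is then proportional to the risk under the average of these estimates. In the worst case, the errors of different nodes do not cancel.

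**Proposition 4.2 (Aggregation).** *For any $K$ nodes with arbitrary training marginals and predictors, the population estimates $\hat q_k$ satisfy*
$$
\sup_{q_1,\dots,q_K}\operatorname{TV}\Big(\frac1K\sum_k\hat q_k,\ \frac1K\sum_kq_k\Big)\ \ge\ \frac1{\sqrt{8m}}\cdot\frac1K\sum_k\operatorname{err}_\infty(f_k).
$$

*Proof.* See Appendix D. ∎

## 5 Exact Errors for Unrestricted Models

We now minimize (2) over all measurable predictors and take $p$ uniform. Let $a=a(m,\zeta)\in(1/m,1)$ be the unique solution of
$$
\zeta\,a\log\frac{a(m-1)}{1-a}=1. \tag{6}
$$

**Theorem 5.1 (Exact Floors).** *Let $\zeta>0$, let $p$ be uniform, and let $f$ be the unrestricted minimizer of (2).*

1. *If $y$ is a function of $x$, then $\operatorname{err}_\infty(f)=1-a$. If $m\to\infty$ and $\zeta\log m\to\vartheta\in(0,\infty)$, this error tends to $(1-1/\vartheta)_+$.*
2. *If $m=2$, then $\operatorname{err}_\infty(f)\ge1-a$ for every training law in which $x$ and $y$ are not independent.*

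*Proof.* See Appendix E. ∎

For $\zeta=1$, the value of $1-a$ is about $0.218$ when $m=2$ and about $0.524$ when $m=10$. In part 1 the worst case is attained at a test marginal for which VRLS gives weight zero to every class but one. A constant classifier then minimizes the importance-weighted error. For ten classes it misclassifies about $52\%$ of the test data, although a perfect classifier exists.

## 6 Conclusions and Limitations

A predictor that makes MLLS accurate under every label shift cannot have entropy much larger than its cross-entropy. We have determined the allowed excess in the two regimes of Table 1. Entropy regularization enlarges this excess, so population VRLS has an error floor in every model satisfying Assumption 4.1, unless it outputs the uniform prediction.

Our bounds are worst-case over test marginals, and they do not preclude accuracy for mild shifts. They concern the plug-in estimator (1). Recalibration after training, or a moment correction on held-out data, can avoid the VRLS floor. The example in Theorem 3.2(2) is a general predictor, and we do not claim that it minimizes (2). The exact order of $\omega$ for $\Lambda/\log\Lambda<m<\Lambda^C$ remains open, as does an extension of Theorem 5.1(2) to more classes.

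---

The appendices contain the following material.

- Appendix A discusses earlier work and the origin of our tools.
- Appendices B and C prove Theorem 3.1 and Theorem 3.2(2).
- Appendices D and E prove the results of Sections 4 and 5.

## A Related work

**MLLS.** Tasche (2017) shows Fisher consistency for two classes when the true posterior is used. The closest work is Garg et al. (2020). They prove consistency under canonical calibration and identifiability, and bound the error above by the calibration error. They also compute the bias for a family of two-valued binary predictors. Lecestre (2025) gives further guarantees under calibration. Alexandari et al. (2020) show empirically that recalibration matters. Moment methods avoid the need for calibration (Lipton et al., 2018; Tian et al., 2023). We know of no earlier lower bound on the MLLS error in terms of the entropy gap.

**Entropy regularization.** The penalty in (2) is the confidence penalty of Pereyra et al. (2017). Its minimizer for one-hot labels is studied by Cheng et al. (2020). Guo et al. (2017) relate temperature scaling to matching entropy with cross-entropy, and the derivative in Appendix D is a variant of that calculation.

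**Tools.** Lemma B.1 is a total variation relative of classical inequalities for the EM iteration (Cover, 1984). Symmetrization followed by Markov's inequality is the polynomial method of Nisan and Szegedy (1994). Signed mixtures of Poisson models built from extremal polynomials are familiar from entropy estimation (Wu and Yang, 2016). Lemma C.2 is related to Kendall's identity and uses the standard Esscher transform (Kyprianou, 2014). We prove the form that we need.

## B Proof of Theorem 3.1

Put $f^r_i=r_if_i/(r^\top f)$, and define
$$
b(q)=\mathbb E[r_yf^r]-q,\qquad \beta(f)=\sup_{q\in\Delta_m^\circ}\tfrac12\|b(q)\|_1 .
$$
The vector $b(q)$ is the displacement of one population EM step started at the truth. Its coordinates sum to zero.

**Lemma B.1 (One EM Step).** *For every $n\le\infty$, $\beta(f)\le\operatorname{err}_n(f)$.*

*Proof.* Write $\ell_i=f_i/p_i$, $L(\pi)=\sum_i\pi_i\ell_i$ and $\hat q=\hat q_n$. The objective (1) is bounded above and vanishes at $p$. Hence $L(\hat q)>0$ holds $\mu_n$-almost surely.

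Move from $\hat q$ toward the vertex $e_i$ and apply Fatou's lemma to the difference quotients. Optimality gives $\int\ell_i/L(\hat q)\,d\mu_n\le1$. Therefore, for every $A\subseteq[m]$,
$$
\begin{aligned}
\int f^r(A)\,d\mu_n-q(A)
&\le\int\sum_{i\in A}q_i\ell_i\Big(\frac1{L(q)}-\frac1{L(\hat q)}\Big)d\mu_n
=\int f^r(A)\,\frac{L(\hat q)-L(q)}{L(\hat q)}\,d\mu_n\\
&\le\sum_i(\hat q_i-q_i)_+\int\frac{\ell_i}{L(\hat q)}\,d\mu_n\le\operatorname{TV}(\hat q,q).
\end{aligned}
$$
The left side has expectation $b(q)(A)$. Now maximize over $A$. ∎

We use Markov's inequality in the following form (Borwein and Erdélyi, 1995). A polynomial of degree at most $d$ that is bounded by $M$ on an interval of length $l$ has derivative bounded by $2d^2M/l$ there.

**Lemma B.2 (Extrapolation).** *Let $\psi$ be holomorphic on the unit disc with real Taylor coefficients, $|\psi|\le1$ and $\psi(0)=0$. Suppose $|\psi|\le\delta$ on $[0,\frac12]$, where $\delta\ge\varepsilon$. Then $|\psi(z)|\le33\Lambda^2\delta z$ on $[0,\frac12]$. In particular, $|\psi'(0)|\le33\Lambda^2\delta$.*

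*Proof.* Let $\psi_d$ be the Taylor polynomial of degree $d=\lceil\log_2(2/\varepsilon)\rceil\le2\Lambda$. All Taylor coefficients have modulus at most one, so $|\psi-\psi_d|\le2z^{d+1}\le\varepsilon z$ on $[0,\frac12]$. Thus $|\psi_d|\le2\delta$ there, and Markov's inequality gives $|\psi_d'|\le8d^2\delta\le32\Lambda^2\delta$. Integrating from zero proves the claim. ∎

For $s>0$, define
$$
D(s)=\sum_i\mathbb E\,\frac{f_i-Y_i}{s+f_i}.
$$
The function $G_s=\sum_i\mathbb E[(Y_i-f_i)\log(s+f_i)]$ has derivative $-D(s)$. It tends to zero as $s\to\infty$, because $\sum_i(Y_i-f_i)=0$. Also,
$$
G-G_s=\sum_i\mathbb E\big[(f_i-Y_i)\log(1+s/f_i)\big].
$$
Using $0\le\log(1+t)\le t$, we obtain for every $s_0>0$
$$
-s_0\,\mathbb E[1/f_y]\ \le\ G(f)-\int_{s_0}^\infty D(s)\,ds\ \le\ ms_0. \tag{7}
$$

**Lemma B.3 (Bounds on the Integrand).** *Suppose $\beta(f)\le\varepsilon\le1$, and let $\kappa=\min\{m,132\Lambda^2\}$. Then*
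$$
|D(s)|\le\frac{2\varepsilon}s\quad(s\le1/m),\qquad |D(s)|\le\frac{\kappa\varepsilon}s\quad(s>0),\qquad |D(s)|\le\frac{264\Lambda^2\kappa\varepsilon}{s^2}\quad(s\ge4).
$$

*Proof.* For $A\subseteq[m]$, consider the shift $r_i=(s+\mathbf 1\{i\in A\})/(s+p(A))$. Then $f^r(A)=(1+s)f(A)/(s+f(A))$. Checking the cases $y\in A$ and $y\notin A$ separately gives
$$
b(q)(A)=\mathbb E\big[r_y(f^r(A)-Y(A))\big]=\frac{s(1+s)}{s+p(A)}\,d_s(A),\qquad d_s(A):=\mathbb E\,\frac{f(A)-Y(A)}{s+f(A)}. \tag{8}
$$
Hence $|d_s(A)|\le\varepsilon(s+p(A))/(s(1+s))$. Summing over singletons yields
$$
|D(s)|\le\varepsilon\,\frac{1+ms}{s(1+s)}.
$$
This proves the first bound, and also $|D(s)|\le m\varepsilon/s$.

*Random sets.* Consider the polynomial
$$
\Gamma(\rho)=\sum_A\rho^{|A|}(1-\rho)^{m-|A|}d_s(A).
$$
It satisfies $\Gamma(0)=0$ and $\Gamma'(0)=D(s)$. For $0\le\rho\le s/(1+s)$ it is an average over random sets whose mean $p$-mass is $\rho$. So $|\Gamma(\rho)|\le2\varepsilon/(1+s)$ on this interval.

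Writing $1/(s+f(A))$ as a Laplace integral gives, for complex $\rho$,
$$
\Gamma(\rho)=\mathbb E\sum_i(f_i-Y_i)\int_0^\infty\rho\,e^{-\lambda(s+f_i)}\prod_{j\ne i}\big(1-\rho(1-e^{-\lambda f_j})\big)\,d\lambda .
$$
The product has modulus at most $e^{\lambda|\rho|}$, since $\sum_jf_j=1$. Thus $|\Gamma(\rho)|\le2|\rho|/(s-|\rho|)$ for $|\rho|<s$. It follows that
$$
\psi(z)=\frac{1+s}2\,\Gamma\Big(\frac{sz}{2(1+s)}\Big)
$$
satisfies the hypotheses of Lemma B.2 with $\delta=\varepsilon$. Since $\psi'(0)=sD(s)/4$, we get $|D(s)|\le132\Lambda^2\varepsilon/s$. This completes the second bound.

*Large $s$.* Take instead
$$
\psi(z)=\frac14\sum_i\mathbb E\,\frac{f_i-Y_i}{1+zf_i/2}.
$$
This function vanishes at zero, is bounded by one on the disc, and satisfies $\psi(2/s)=sD(s)/4$. By the second bound, Lemma B.2 applies with $\delta=\kappa\varepsilon$. This gives the third bound. ∎

*Proof of Theorem 3.1.* By Lemma B.1, $\beta(f)\le\varepsilon$. Take $s_0=\varepsilon/m$ in (7), and split the integral at $1/m$ and $4\Lambda^2$. Lemma B.3 gives
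$$
G(f)\le\varepsilon+2\varepsilon\log(1/\varepsilon)+\kappa\varepsilon\log(4m\Lambda^2)+66\kappa\varepsilon,
$$
which is (3). For the two-sided statement, take $s_0=\varepsilon/\max\{m,B\}$.

If $m\ge\sqrt\Lambda$, then $\log(m\Lambda)\le3\log m$. Otherwise $m\log(m\Lambda)\le C\Lambda^2$. In both cases the right side of (3) is $O(\varepsilon\Lambda^2\log m)$.

To prove (4), let $t=G(f)/\log m>0$, and suppose $\operatorname{err}_n(f)\le\varepsilon:=c_1\phi(t)$ with $c_1<1$. Then $\Lambda\le(3+\log(1/c_1))\log(e/t)$. Hence $t\le Cc_1(3+\log(1/c_1))^2\,t$, which fails for a small absolute constant $c_1$. ∎

## C Proof of Theorem 3.2(2)

We construct a predictor with $\operatorname{err}_\infty\le3\varepsilon$ and $G\ge c\varepsilon\Lambda^2\log m$. Replacing $\varepsilon$ by $\varepsilon/3$ then proves the theorem. Set
$$
J=\Big\lfloor\tfrac1{37}\log\tfrac1{16\varepsilon}\Big\rfloor,\qquad\tau=J^2,\qquad\sigma=112\tau .
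$$
For small $\varepsilon_0$, we have $J\ge1$ and $c\Lambda^2\le\tau\le\Lambda^2$.

### C.1 A rational function

**Lemma C.1.** *There are $h_j\in[\frac14,\frac12]$ and real $\nu_j$ with $\|\nu\|_1\le\frac14$ such that*
$$
g(w)=\sum_j\frac{h_j\nu_j}{1-h_jw}
$$
*satisfies*
$$
0\le g(w)\le\varepsilon\tau\min\{1,(\tau w)^{-2}\}\ \text{ on }[0,1],\qquad (1-w)g(w)\ge\frac{\varepsilon\tau}2\ \text{ on }\Big[0,\frac1{14\tau}\Big].
$$

*Proof.* Let $\mathsf T_J$ be the Chebyshev polynomial, and put $F(w)=(1-\mathsf T_J(1-2w))/(2\tau w)$. This is a polynomial of degree $J-1$ with $F(0)=1$. For $w=\sin^2\theta$, it equals $\sin^2(J\theta)/(J^2\sin^2\theta)$. So $0\le F\le\min\{1,1/(\tau w)\}$ on $[0,1]$, and Markov's inequality gives $F\ge1-2\tau w$.

Take $h_j=\frac14+\frac j{16J}$ for $j=1,\dots,4J$, and define
$$
g(w)=\frac{\Pi(w)}{\prod_j(1-h_jw)},\qquad\Pi(w)=\varepsilon\tau F(w)^2(1-w)^{2J}.
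$$
On $[0,1]$, the denominator is at most $1$ and at least $(1-w/2)^{4J}\ge(1-w)^{2J}$. This gives the upper bound on $g$. For $w\le1/(2\tau)$, it also gives $(1-w)g(w)\ge\varepsilon\tau(1-7\tau w)$.

Since $\deg\Pi<4J$, the partial fraction expansion of $g$ has the required form, with
$$
h_j\nu_j=\frac{h_j^{4J-1}\,\Pi(1/h_j)}{\prod_{l\ne j}(h_j-h_l)} .
$$
The coefficients of $\mathsf T_J(1-2w)$ alternate in sign. So the absolute values of the coefficients of $\tau F$ sum to at most $\mathsf T_J(3)\le6^J$. Each numerator above therefore has modulus at most $\varepsilon\,144^J$. Moreover,
$$
\sum_j\prod_{l\ne j}|h_j-h_l|^{-1}=\frac{(32J)^{4J-1}}{(4J-1)!}\le e^{32J}.
$$
Hence $\|\nu\|_1\le4\varepsilon e^{37J}\le\frac14$. ∎

### C.2 The distribution and the predictor

Draw $j$ with probability $|\nu_j|/\|\nu\|_1$, and set $h=h_j$ and $\gamma=\|\nu\|_1\operatorname{sign}(\nu_j)$. Given $j$, draw independent Poisson variables $N_1,\dots,N_m$ with mean $h\sigma/m$. Write $\mathsf E$ for expectation over this experiment. Put
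$$
x=(j,N),\qquad u_i=\frac{N_i}\sigma+\frac{1-h}m,\qquad f(x)=\frac u{\|u\|_1}.
$$
We have $\mathsf Eu_i=1/m$ and $\frac12u_i\le u_i-\gamma/m\le\frac32u_i$. Define a law $P_1$ for $(x,y)$ by
$$
\mathbb E_1\varphi(x,y)=\frac1Z\,\mathsf E\sum_i\Big(u_i-\frac\gamma m\Big)\varphi(x,i),\qquad Z=1-\mathsf E\gamma\in\big[\tfrac34,\tfrac54\big].
$$
Its label marginal is uniform by symmetry.

Let $P_0$ be a law on a disjoint input space, with $y$ uniform, $x=y$ and $f(x)=e_y$. The training law is $\frac78P_0+\frac18P_1$. Note that $\mathbb E_1[1/f_y]\le3m/(2Z)\le2m$, so also $\mathbb E[1/f_y]\le2m$.

Fix $q\in\Delta_m^\circ$, so that $r=mq$. The component $P_0$ contributes nothing to $b(q)$. Thus $b(q)=b^1/8$, where $b^1=\mathbb E_1[r_y(f^r-e_y)]$. Since $(u^\top r)f_i^r=r_iu_i$, the terms without $\gamma$ cancel, and
$$
Z\,b^1=\mathsf E[\gamma(q-f^r)]=\sum_j\nu_j\,\mathsf E[q-f^r\mid j]. \tag{9}
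$$

### C.3 A first passage representation

Let $\rho_i=r_i/\sigma$. Let $N_i(t)$ be independent Poisson processes of rate $\sigma/m=q_i/\rho_i$, and let $\mathsf E$ cover these processes as well. Fix $A\subseteq[m]$ and put $v_i=\mathbf 1\{i\in A\}-q(A)$. Define
$$
X(t)=\sum_i\rho_iN_i(t),\qquad M(t)=\sum_iv_i\rho_iN_i(t),\qquad T=\inf\{t:t-X(t)=1\}.
$$
Then $T\ge1$ and $|M|\le X$. Given $j$, the variable $f^r(A)-q(A)$ has the law of $M(h)/(1-h+X(h))$.

**Lemma C.2.** *The time $T$ is almost surely finite. For $h\in(0,1)$,*
$$
\mathsf E\frac{M(h)}{1-h+X(h)}=h\,\mathsf E\frac{M(T)}{T-h}.
$$
*Moreover,*
$$
\mathsf E\Big[\min\Big\{\frac T\tau,\frac\tau T\Big\}|M(T)|\Big]\le8,\qquad \mathsf E\frac{\rho_iN_i(T)}T=\frac{q_i}{1+\rho_i}.
$$

*Proof.* For $\lambda>0$, put
$$
\Psi(\lambda)=\lambda-\sum_i\frac{q_i}{\rho_i}(1-e^{-\lambda\rho_i}),\qquad\chi(\lambda)=\sum_iq_iv_ie^{-\lambda\rho_i}.
$$
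The derivative $\Psi'=\sum_iq_i(1-e^{-\lambda\rho_i})$ is positive, increasing and concave, and it tends to zero at zero. So $\Psi$ is an increasing bijection of $(0,\infty)$, and
$$
\Psi\le\lambda\Psi',\qquad\lambda\Psi''\le\Psi',\qquad|\chi|\le\Psi'. \tag{10}
$$
The last inequality uses $q^\top v=0$ and $|v_i|\le1$.

Let $\mathsf E^\lambda$ refer to the law under which the rate of $N_i$ is multiplied by $e^{-\lambda\rho_i}$. Up to time $t$, this law has density $e^{\lambda(t-X(t))-t\Psi}$. Under it, $t-X(t)$ has drift $\Psi'$ and variance rate $\Psi''$. The process $M$ has drift $\chi$ and variance rate at most $\Psi''$.

The process $t-X(t)$ has no upward jumps, so it cannot pass level one without hitting it. Optional stopping gives $\mathsf E^\lambda T\le1/\Psi'<\infty$. Wald's first and second identities then give
$$
\mathsf E^\lambda T=\frac1{\Psi'},\qquad\mathsf E^\lambda T^2=\frac{1+\Psi''/\Psi'}{\Psi'^2},\qquad\mathsf E^\lambda M(T)=\frac\chi{\Psi'},\qquad\mathsf E^\lambda(M(T)-\chi T)^2\le\frac{\Psi''}{\Psi'} .
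$$
For an $\mathsf E^\lambda$-integrable variable $W$ determined at time $T$, the change of measure reads
$$
\mathsf E[We^{-T\Psi};\,T<\infty]=e^{-\lambda}\,\mathsf E^\lambda W. \tag{11}
$$
Taking $W=1$ and letting $\lambda\downarrow0$ shows that $T<\infty$ almost surely.

*The identity.* By (11), $e^{-\lambda}\chi=\Psi'\,\mathsf E[M(T)e^{-T\Psi}]$. Substituting $\xi=\Psi(\lambda)$, we obtain
$$
\mathsf E\frac{M(h)}{1-h+X(h)}=\int_0^\infty h\chi\,e^{-\lambda+h\Psi}\,d\lambda=h\int_0^\infty\mathsf E\big[M(T)e^{-(T-h)\xi}\big]\,d\xi=h\,\mathsf E\frac{M(T)}{T-h}.
$$
Fubini's theorem applies because $|M(h)|\le X(h)$ and $|M(T)|\le T-1$.

*The inequality.* Let $\xi=\Psi(\lambda)$. By (11), Cauchy–Schwarz and (10),
$$
\mathsf E\big[\xi Te^{-\xi T}|M(T)|\big]\le e^{-\lambda}\Psi\Big(\Psi'\,\mathsf E^\lambda T^2+\sqrt{\mathsf E^\lambda T^2\cdot\Psi''/\Psi'}\Big)\le e^{-\lambda}\big(1+\lambda+\sqrt{1+\lambda}\big)\le2 .
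$$
Integrate this against $\tau e^{-\tau\xi}\,d\xi$, and use $\tau T/(T+\tau)^2\ge\frac14\min\{T/\tau,\tau/T\}$.

*The last formula.* Wald's identity gives $\mathsf E^\lambda[\rho_iN_i(T)]=q_ie^{-\lambda\rho_i}/\Psi'$. Hence
$$
\mathsf E\frac{\rho_iN_i(T)}T=\int_0^\infty\mathsf E[\rho_iN_i(T)e^{-\xi T}]\,d\xi=\int_0^\infty q_ie^{-\lambda(1+\rho_i)}\,d\lambda=\frac{q_i}{1+\rho_i}.\qquad∎
$$

Combining (9) with Lemma C.2 gives
$$
Z\,b^1(A)=-\mathsf E\Big[\frac{g(1/T)}T\,M(T)\Big]. \tag{12}
$$
By Lemma C.1, $0\le g(1/T)/T\le\varepsilon\min\{T/\tau,\tau/T\}$. Hence $|b^1(A)|\le8\varepsilon/Z$ for every $q$ and $A$. In particular,
$$
\tfrac12\|b^1\|_1\le\tfrac{32}3\varepsilon,\qquad\beta(f)\le2\varepsilon. \tag{13}
$$

### C.4 The estimation error

Up to a constant, the population objective is $\frac78\sum_iq_i\log\pi_i$ plus a bounded concave function. So its maximizer $\hat q$ is unique and interior. The stationarity equations are
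$$
\hat q=\tfrac78q+\tfrac18\mathcal M(\hat q),\qquad\mathcal M(\pi)_i=\mathbb E_1\Big[r_y\frac{\pi_if_i}{\pi^\top f}\Big],
$$
and $\mathcal M(q)=q+b^1$.

For nonzero vectors $w,w'\ge0$, we have $\big\|w'/\|w'\|_1-w/\|w\|_1\big\|_1\le2\|w'-w\|_1/\|w\|_1$. In addition,
$$
\mathbb E_1\frac{r_yf_i}{q^\top f}\le\frac3{2Z}\,\mathsf E\frac{(r^\top u)\,u_i}{q^\top u}=\frac3{2Z}\le2 .
$$
Together these give $\|\mathcal M(\pi)-\mathcal M(q)\|_1\le4\|\pi-q\|_1$. Therefore
$$
\|\hat q-q\|_1\le\tfrac12\|\hat q-q\|_1+\tfrac18\|b^1\|_1 .
$$
By (13), $\operatorname{TV}(\hat q,q)\le\frac83\varepsilon$ for every $q$.

### C.5 The entropy gap

Let $I=[56\tau/m,\ 1/(14\sigma)]$. This interval is nonempty when $m\ge\Lambda^C$ with $C$ large enough. For $s\in I$, use the shift from (8) with $A=\{1\}$. Then
$$
q_1=\frac{1+s}{1+ms}\le\frac1{28\tau},\qquad\rho_1\ge\frac1{2s\sigma}\ge7,\qquad\rho_i\le\frac1\sigma\quad(i\ge2).
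$$
By symmetry and (8), $D(s)=b(q)_1/(sq_1)$. Here $M(T)=\rho_1N_1(T)-q_1(T-1)$, so (12) gives
$$
8Z\,b(q)_1=q_1\,\mathsf E\big[(1-1/T)\,g(1/T)\big]-\mathsf E\Big[g(1/T)\,\frac{\rho_1N_1(T)}T\Big]. \tag{14}
$$
By Lemmas C.1 and C.2, the last expectation is at most $\varepsilon\tau q_1/(1+\rho_1)\le\varepsilon\tau q_1/8$.

For the first expectation, consider the martingale
$$
S(t)=(1-q_1)t-\sum_{i\ge2}\rho_iN_i(t).
$$
Its variance rate is at most $1/\sigma$, and $t-X(t)\le q_1t+S(t)$. So $T<14\tau$ forces $S$ to reach $\frac12$ before time $14\tau$. By Kolmogorov's inequality, this has probability at most $56\tau/\sigma=\frac12$.

Lemma C.1 now shows that the first term of (14) is at least $q_1\varepsilon\tau/4$. Since $Z\le\frac54$, we conclude that
$$
D(s)\ge\frac{\varepsilon\tau}{80\,s}\qquad\text{for }s\in I .
$$

It remains to bound the integral outside $I$. By (13), Lemma B.3 applies with $2\varepsilon$ in place of $\varepsilon$.

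- The range $[\varepsilon/m,1/m]$ contributes at most $C\varepsilon\Lambda$ to $\int|D|$.
- The ranges $[1/m,56\tau/m]$ and $[1/(14\sigma),4\Lambda^2]$ contribute at most $C\varepsilon\Lambda^2\log\Lambda$.
- The range $[4\Lambda^2,\infty)$ contributes at most $C\varepsilon\Lambda^2$.

Finally, apply (7) with $s_0=\varepsilon/m$ and $\mathbb E[1/f_y]\le2m$:
$$
G(f)\ge\frac{\varepsilon\tau}{80}\log\frac m{784\,\tau\sigma}-C\varepsilon\Lambda^2\log\Lambda .
$$
Since $c\Lambda^2\le\tau\le\Lambda^2$, this is at least $c\varepsilon\Lambda^2\log m$ once $m$ exceeds a sufficiently large absolute power of $\Lambda$. ∎

## D Proofs for Section 4

*Proof of Theorem 4.1.* Let $f_t=\operatorname{softmax}(tz)$, where $z$ gives the minimizer. The logits are bounded, so we may differentiate under the expectation. At $t=1$,
$$
\frac d{dt}\mathbb E[-\log (f_t)_y]=\mathbb E[f^\top z-z_y]=-G(f),\qquad\frac d{dt}\mathbb EH(f_t)=-V(f).
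$$
Decreasing $t$ is feasible and cannot lower (2). So the derivative $-G(f)+\zeta V(f)$ is nonpositive. The first claim now follows from (4).

At $\zeta=1$, the minimizer maximizes $G$ over the model. The comparison predictor has gap
$$
\frac\alpha2\log\frac{\alpha(m-1)}{2-\alpha}\ \ge\ \frac\alpha2\log\frac{m-1}{\sqrt m}\ \ge\ \frac\alpha8\log m,
$$
where we used that $\alpha\ge2/\sqrt m$ forces $m\ge4$. Apply (4) and $\phi(\alpha/8)\ge c\phi(\alpha)$. ∎

*Proof of (5).* For $f_i\ge f_j$, we have $\log(f_i/f_j)\ge(f_i-f_j)/f_i$ and $f_j/f_i\ge e^{-R}$. Hence
$$
\operatorname{Var}_{i\sim f}(\log f_i)=\sum_{i<j}f_if_j\log^2\frac{f_i}{f_j}\ge e^{-R}\sum_{i<j}(f_i-f_j)^2 .
$$
Each term satisfies $\mathbb E(f_i-f_j)^2\ge2\mu$, and there are $m(m-1)/2$ terms. ∎

*Proof of Proposition 4.2.* For $v\in\{\pm1\}^m$, let $S_k(v)=\sup_qv^\top(\hat q_k(q)-q)$. Letting $q$ approach a vertex that minimizes $v$ shows that $S_k(v)\ge0$.

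Let $v$ be uniformly random. Khinchin's inequality states that $\mathbb E_v|v^\top e|\ge\|e\|_2/\sqrt2$ for every vector $e$ (Szarek, 1976). For any error vector $e=\hat q_k(q)-q$, it follows that
$$
\mathbb E_vS_k(v)\ge\mathbb E_v(v^\top e)_+\ge\frac{\|e\|_1}{\sqrt{8m}} .
$$
So some $v$ satisfies $\sum_kS_k(v)\ge2\sum_k\operatorname{err}_\infty(f_k)/\sqrt{8m}$. Choose each $q_k$ to approach $S_k(v)$, and use $\operatorname{TV}(\pi,\pi')\ge\frac12v^\top(\pi-\pi')$. ∎

## E Proofs for Section 5

**Lemma E.1.** *Let $p$ be uniform and let $y$ be a function of $x$. For any $a\in(1/m,1)$, let $f$ put mass $a$ on $y$ and mass $\bar a=(1-a)/(m-1)$ on each other class. Then the population maximizer in (1) is unique, and*
$$
\operatorname{err}_\infty(f)=1-a,\qquad G(f)=(1-a)\log(a/\bar a).
$$

*Proof.* The formula for $G$ follows from its definition. Up to a constant, the objective (1) is $\sum_iq_i\log w_i$, where $w_i=\bar a+(a-\bar a)\pi_i$ defines a probability vector. The objective is strictly concave.

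For $q=(a,\bar a,\dots,\bar a)$, the maximum is at $w=q$, that is, at $\hat q=e_1$. The error there is $1-a$.

For general $q$, the optimality conditions give $q_i/w_i\le\lambda$ for some $\lambda$, with equality when $\hat q_i>0$. Multiplying by $w_i$ and summing shows that $\lambda\ge1$. On the support of $\hat q$, we thus have $q_i\ge w_i\ge a\hat q_i$. Hence $\sum_i(\hat q_i-q_i)_+\le1-a$. ∎

Taking $a=1-\varepsilon$ proves Theorem 3.2(1).

*Proof of Theorem 5.1.* Conditionally on $x$, the objective (2) is strictly convex in $f(x)$ and has an interior minimizer.

*Part 1.* By symmetry, the minimizer has the form in Lemma E.1. Its stationarity equation is (6), so the error is $1-a$.

For the limit, rewrite (6) as
$$
\frac1a=\zeta\log(m-1)+\zeta\log\frac a{1-a}.
$$
The value $0$ cannot be a limit point of $a$, because the right side would remain bounded above. A limit point in $(0,1)$ must equal $1/\vartheta$. The value $1$ can be a limit point only if $\vartheta\le1$. Hence $a\to\min\{1,1/\vartheta\}$.

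*Part 2.* Write $\eta=\Pr(y=1\mid x)$, identify $f$ with $f_1$, and let $z=\log(f/(1-f))$. Stationarity gives
$$
\eta=f+\zeta f(1-f)z .
$$
For $z>0$, the constraint $\eta\le1$ implies $\zeta fz\le1$, and hence $f\le a$. Moreover,
$$
\frac{2\eta-1}{\eta-f}=2+\frac{2\sinh z}{\zeta z}.
$$
The right side increases with $z$. It equals $1/(1-a)$ at $f=a$, where $\eta=1$. Therefore $\eta-f\ge(1-a)(2\eta-1)$ for $z>0$.

Put $w=a\eta+(1-a)(1-\eta)$. The last inequality says that $w\ge f$ when $z>0$. By symmetry, $w\le f$ when $z<0$. Thus $(2f-1)(f-w)\le0$ everywhere.

The test inputs for $q=(a,1-a)$ and $q'=(1-a,a)$ have densities $2w$ and $2(1-w)$ with respect to the training inputs. By concavity, $e_1$ maximizes (1) under $q$ if the first quantity below is nonpositive. Likewise, $e_2$ maximizes (1) under $q'$ if the second is nonpositive:
$$
\mathbb E\Big[w\,\frac{1-2f}f\Big],\qquad\mathbb E\Big[(1-w)\,\frac{2f-1}{1-f}\Big].
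$$
Their sum is
$$
\mathbb E\,\frac{(2f-1)(f-w)}{f(1-f)}\le0,
$$
so at least one of them is nonpositive.

Since $x$ and $y$ are not independent, $f$ is not almost surely $\frac12$. The objective (1) is then strictly concave, so that vertex is its unique maximizer. The resulting error is $1-a$. ∎
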